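# Robustifying Markowitz: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Härdle, Klochkov, Petukhina and Zhivotovskiy showed that Markowitz portfolios can be estimated in polynomial time, with almost Gaussian accuracy, from returns that have only bounded kurtosis. Their proof combines truncation, matrix concentration, empirical process theory, semidefinite duality and an external mean estimation algorithm. We give a short, self-contained proof that needs none of these. It consists of a Gaussian change of measure, a counting argument for a deterministic filter, and one recursion for gradient descent. The bounds also improve. The logarithm of the effective rank disappears, and the mean-variance bound becomes linear in the condition number and holds for every sample size.

## 1 Introduction

The portfolio rule of Markowitz (1952) depends on the mean $\mu$ and the covariance $\Sigma$ of $N$ asset returns. An investor has to estimate both from $T$ observations. When the returns are heavy-tailed, sample moments give poor guarantees at high confidence levels. Covariance estimators with Gaussian-type guarantees exist under a fourth moment condition (Mendelson and Zhivotovskiy, 2020; Abdalla and Zhivotovskiy, 2026), but these constructions do not come with polynomial-time algorithms.

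Härdle, Klochkov, Petukhina and Zhivotovskiy (2022), henceforth HKPZ, observed that projected gradient descent needs only the products $\Sigma w$. They estimated these products efficiently and uniformly in $w$, and deduced excess risk bounds for mean-variance and global minimum variance portfolios.

We keep this plan and ask how little is needed to carry it out. Three short lemmas suffice.

- **A change of measure (Lemma A.1).** We let the number of median-of-means buckets grow with the effective rank. The inequalities of Markov and Jensen then control the untruncated bucket covariances, simultaneously for all weights and all positive semi-definite test matrices. The same lemma covers the bucket means.
- **A filter with budgets (Lemma A.2).** Each bucket pays for its deviations out of a unit budget and is removed when the budget runs out. The analysis follows one removed bucket, tested against one matrix built from the run of the algorithm. We never need a common set of inliers, and hence no duality.
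- **One recursion (Lemma 3.1).** A ridge term of the size of the estimation error makes gradient descent stable for every $\Sigma$. The well-conditioned and ill-conditioned rates both follow from the resulting inequality.

All three are proved in the appendices. No result from the literature on robust statistics or optimization is used.

### 1.1 Notation

The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the spectral norm of a matrix. A nonzero positive semi-definite (PSD) matrix $A$ has effective rank $\mathbf r(A)=\operatorname{Tr}(A)/\|A\|$. We set $\kappa=\|\Sigma\|/\lambda_{\min}(\Sigma)\in[1,\infty]$. The relation $a\lesssim b$ hides a factor that depends only on the constant $K$ in Assumption 2.1.

Let $\mathbf 1$ be the vector of ones and let $w_0=\mathbf 1/N$ be the equally weighted portfolio. The maps $\Pi_0=I-\mathbf 1\mathbf 1^\top/N$ and $\Pi_1x=\Pi_0x+w_0$ are the orthogonal projections onto $\mathbf 1^\perp$ and $\{w:w^\top\mathbf 1=1\}$. To exclude trivial cases, we assume $N\ge2$ and $\Sigma\ne0$.

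## 2 Mean-variance and minimum variance objectives

Subject to $w^\top\mathbf 1=1$, the mean-variance (MV) portfolio maximizes $M_\gamma$ and the global minimum variance (GMV) portfolio minimizes $R$, where

$$
M_\gamma(w)=\mu^\top w-\frac\gamma2w^\top\Sigma w,\qquad R(w)=\frac12w^\top\Sigma w .
$$

Here $\gamma>0$ is the risk aversion. We treat the two problems together by minimizing

$$
F_\tau(w)=\frac12w^\top\Sigma w-\tau\mu^\top w,\qquad\tau\ge0,
$$

so that $R=F_0$ and $M_\gamma=-\gamma F_{1/\gamma}$. Let $w^*$ be any constrained minimizer. One exists whenever $\tau=0$ or $\Sigma$ is invertible. First-order optimality gives, for every feasible $w$,

$$
\Pi_0(\Sigma w^*-\tau\mu)=0,\qquad F_\tau(w)-F_\tau(w^*)=\frac12(w-w^*)^\top\Sigma(w-w^*).\tag{1}
$$

Note also that $\|w_0-w^*\|=\|\Pi_0w^*\|\le\|w^*\|$.

**Theorem (both cases in brief).** *For i.i.d. returns with bounded kurtosis and any $\delta\in(0,1)$, there is a polynomial-time estimator $\hat w_\delta$ such that, with probability at least $1-\delta$,*

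$$
F_\tau(\hat w_\delta)-F_\tau(w^*)\lesssim\big(\tau^2+\|\Sigma\|\|w^*\|^2\big)\min\left\{\kappa\,\frac{\mathbf r(\Sigma)+\log(2/\delta)}T,\ \sqrt{\frac{\mathbf r(\Sigma)+\log(2/\delta)}T}\right\}.
$$

The first term in the minimum yields the main theorem of HKPZ, their Theorem 3.1. The second yields their rate for ill-conditioned GMV portfolios.

### 2.1 Related results in robust statistics

Lugosi and Mendelson (2019) obtained sub-Gaussian mean estimation by showing that, in every direction, most bucket means are close to the true mean. Hopkins (2020) gave the first polynomial-time algorithm. Depersin and Lecué (2022) extended the property from directions to PSD matrices by randomized rounding, and our Definition A.1 is taken from their work.

Filtering along leading eigenvectors is due to Diakonikolas et al. (2016); see also Zhu, Jiao and Steinhardt (2020). Hopkins, Li and Zhang (2020) and Diakonikolas, Kane and Pensia (2020) showed that it attains sub-Gaussian rates. These analyses first establish a weighting of the data that is good in all directions at once, and then compare the algorithm with it. The recent treatment by Oliveira, Rico and Thompson (2026) avoids rounding, but also proceeds through such a weighting, followed by a mirror descent analysis.

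Our filter borrows several ideas. Bounding the error of a mean by the largest variance is standard in this literature. Returning the iterate of smallest variance appears in Hopkins, Li and Zhang (2020). Lei et al. (2020) accumulate squared projections on the directions found by their algorithm, using a regret bound and rounding. The budget rule is modeled on the vertex cover algorithm of Bar-Yehuda and Even (1981).

Our change of measure is the PAC-Bayesian method. Catoni and Giulini (2017) applied it to bilinear forms with products of Gaussian measures, and Minasyan and Zhivotovskiy (2023) applied it to sample quantiles. In regression, Depersin (2020) obtained uniformity from a VC bound by taking at least as many buckets as dimensions. Our choice of buckets is the effective rank analogue.

We know of no later proof of the portfolio theorem. Substituting a newer mean estimator into the argument of HKPZ would leave their uniform covariance bound and their two descent analyses to be proved. The table compares the ingredients.

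| Step | HKPZ | This paper |
|---|---|---|
| Uniformity in $w$ | Truncation and its bias bound, a uniform median-of-means inequality, dimension-free matrix Bernstein | Lemma A.1 |
| From directions to a common weighting | Semidefinite duality, rounding by Khintchine's inequality and concentration | Not needed |
| Computing a center | The algorithm of Hopkins, Li and Zhang (pruning, entropic projections, a regret bound) | Lemma A.2 |
| Estimating $\mu$ | A separate cited theorem | The same two lemmas |
| Gradient descent | Two analyses, one with early stopping | Lemma 3.1 |

### 2.2 Gradient descent with robust increments

We work under the same assumption as HKPZ.

**Assumption 2.1 (Bounded kurtosis).** *The observations $X_1,\dots,X_T$ are independent copies of a vector $X\in\mathbb R^N$ with mean $\mu$ and covariance $\Sigma$. For a constant $K\ge1$ and all $u\in\mathbb R^N$,*

$$
\mathsf E\big(u^\top(X-\mu)\big)^4\le K^4(u^\top\Sigma u)^2 .
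$$

Given $\delta\in(0,1)$, put

$$
\beta=\big\lceil\mathbf r(\Sigma)+\log(2/\delta)\big\rceil,\qquad\varepsilon=10^4K^2\sqrt{\beta/T}.\tag{2}
$$

**Proposition 2.1.** *Let Assumption 2.1 hold and let $T\ge288\beta$. There are estimators $\hat\mu$ and $\hat a(w)$, computed deterministically in polynomially many operations, such that with probability at least $1-\delta$,*

$$
\|\hat\mu-\mu\|\le\varepsilon\|\Sigma\|^{1/2}\qquad\text{and}\qquad\|\hat a(w)-\Sigma w\|\le\varepsilon\|\Sigma\|\|w\|\quad\text{for all }w\in\mathbb R^N.\tag{3}
$$

The construction and the proof are in Section A.1. When $T<288\beta$ we have $\varepsilon>1$, so $\hat a=0$ satisfies the second inequality. Thus we recover Proposition 2.1 of HKPZ for every $T$, without the factor $\log\mathbf r(\Sigma)$.

Starting from $w_0$, we run projected gradient descent with a ridge term:

$$
w_{s+1}=\Pi_1\Big[w_s-\eta\big(\hat a(w_s)-\tau\hat\mu+2\Delta w_s\big)\Big],\qquad\Delta=\varepsilon\|\Sigma\|,\quad\eta=\frac1{\|\Sigma\|+2\Delta}.\tag{4}
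$$

Our estimator is $\hat w_\delta=w_S$, for any integer

$$
S\ge4\min\{\kappa,\,2+1/\varepsilon\}\log(2+1/\varepsilon).\tag{5}
$$

If $T<288\beta$, we set $\hat w_\delta=w_0$.

**Remark 2.1.** The tuning involves $K$, $\mathbf r(\Sigma)$ and $\|\Sigma\|$. HKPZ treat the first as an absolute constant and need the other two for their truncation level and step size. Our proofs use all three only as upper bounds, so overestimates by a constant factor suffice. Condition (5) can be met without knowing $\kappa$.

## 3 Well-conditioned case

The optimization part of the argument is deterministic.

**Lemma 3.1.** *Suppose that (3) holds for some $\varepsilon>0$. For every $S$ satisfying (5), the iterates (4) obey*

$$
F_\tau(w_S)-F_\tau(w^*)\le25\big(\tau^2+\|\Sigma\|\|w^*\|^2\big)\frac{\varepsilon^2}{\kappa^{-1}+2\varepsilon}.\tag{6}
$$

The proof is in Appendix B. Keeping only $\kappa^{-1}$ in the denominator leads to the main result.

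**Theorem 3.1.** *Let Assumption 2.1 hold with $\Sigma$ invertible. Fix $\gamma>0$, $\delta\in(0,1)$ and $T\ge1$, and take $\tau=1/\gamma$. With probability at least $1-\delta$,*

$$
\max_{w^\top\mathbf 1=1}M_\gamma(w)-M_\gamma(\hat w_\delta)\lesssim\kappa\big(\gamma^{-1}+\gamma\|\Sigma\|\|w^*\|^2\big)\frac{\mathbf r(\Sigma)+\log(2/\delta)}T .
$$

Theorem 3.1 of HKPZ assumes $T\ge C\kappa^2\big(\mathbf r(\Sigma)\log\mathbf r(\Sigma)+\log(1/\delta)\big)$ and bounds the same gap by a multiple of

$$
\kappa^2\big(\gamma^{-1}+\gamma\|\Sigma\|\|w^*\|^2\big)\frac{\mathbf r(\Sigma)\log\mathbf r(\Sigma)+\log(1/\delta)}T .
$$

This follows from our theorem over the whole range of parameters. Indeed, $r=\mathbf r(\Sigma)$ satisfies $r\log r\ge r-1\ge1/\kappa$, because $N\ge2$. Hence

$$
r+\log(2/\delta)\le(r-1)+2+\log(1/\delta)\le3\kappa\big(r\log r+\log(1/\delta)\big).
$$

As in HKPZ, $O(\log T)$ updates suffice when $\kappa$ is bounded, and further updates do no harm.

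## 4 Ill-conditioned case

Keeping the other term in the denominator of (6) removes all dependence on $\kappa$ and $N$. The matrix $\Sigma$ may now be singular.

**Corollary 4.1.** *Let Assumption 2.1 hold, take $\tau=0$, and let $w^*$ be any GMV portfolio. For all $\delta\in(0,1)$ and $T\ge1$, with probability at least $1-\delta$,*

$$
R(\hat w_\delta)-R(w^*)\lesssim\|\Sigma\|\|w^*\|^2\sqrt{\frac{\mathbf r(\Sigma)+\log(2/\delta)}T}.
$$

*Proof.* If $T\ge288\beta$, combine Proposition 2.1 with Lemma 3.1 and bound the fraction in (6) by $\varepsilon/2$. Otherwise $\beta/T>1/288$, and (1) gives $R(w_0)-R(w^*)\le\frac12\|\Sigma\|\|w^*\|^2$. ∎

The same proof applies to $F_\tau$ whenever a minimizer exists, which completes the statement in Section 2. Here $O(\sqrt T\log T)$ updates suffice, and there is no need to stop early.

**Remark 4.1.** Proposition 2.1 and Corollary 4.1 of HKPZ are written with $r\log r+\log(1/\delta)$. Their proof gives $r\log r+\log(2/\delta)$, which is equivalent unless $r$ and $\delta$ are both close to one. Since $r\le r\log r+1$, our rate implies the latter for all $r$ and $\delta$.

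## 5 Conclusion and discussion

The guarantees of HKPZ follow, in a sharper form, from three elementary lemmas. Taking more buckets makes truncation and matrix concentration unnecessary. Letting the filter supply its own test matrix removes duality and regret bounds. The ridge term merges the two optimization regimes.

The estimator differs from that of HKPZ, and the extra buckets have a computational price. One evaluation of $\hat a(w)$ takes $O(TN+N\beta^2+\beta^4\log\beta)$ operations, where $\beta\le T$. This is polynomial, but for large $\beta$ it can exceed the operation count that HKPZ quote after their Proposition 2.1. We have not optimized the numerical constants, and we make no claim about empirical performance.

## A Proofs

### A.1 Proof of Proposition 2.1

One notion of center serves both the probabilistic and the algorithmic part.

**Definition A.1.** A point $\theta$ is a *$(\rho,k)$-center* of $y_1,\dots,y_\ell\in\mathbb R^N$ if, for every PSD matrix $M$, fewer than $k$ indices $j$ satisfy

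$$
(y_j-\theta)^\top M(y_j-\theta)>\rho^2\operatorname{Tr}(M).
$$

The exceptional indices may depend on $M$.

**Lemma A.1.** *Let $E_1,\dots,E_\ell$ be independent random $N\times p$ matrices. Suppose that nonzero PSD matrices $A$ and $B$ satisfy*

$$
\mathsf E(u^\top E_jv)^2\le(u^\top Au)(v^\top Bv)\qquad\text{for all }u,v,j.
$$

*Let $\beta\ge\max\{\mathbf r(A),\mathbf r(B)\}$ and $\rho^2=32\|A\|\|B\|\,\ell/\beta$. With probability at least $1-e^{-\beta}$, simultaneously for all $w\in\mathbb R^p$, the origin is a $(\rho\|w\|,12\beta)$-center of $E_1w,\dots,E_\ell w$.*

The following procedure approximates a center without knowing its radius.

> **Filter**$(y_1,\dots,y_\ell)$, where $\ell=12k$.
>
> Give each index a budget of $1$ and set $J_1=\{1,\dots,\ell\}$. For $t=1,\dots,k$:
>
> 1. Compute the mean $\nu_t$ of the points $y_j$, $j\in J_t$, and their covariance $C_t=|J_t|^{-1}\sum_{j\in J_t}(y_j-\nu_t)(y_j-\nu_t)^\top$.
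> 2. Find a unit vector $v_t$ with $\sigma_t^2:=v_t^\top C_tv_t\ge\|C_t\|/2$. If $\sigma_t=0$, stop and return $\nu_t$.
> 3. Charge each $j\in J_t$ the amount $c_t\big(v_t^\top(y_j-\nu_t)\big)^2$, where $c_t\ge0$ is the largest number that leaves all budgets nonnegative.
> 4. Remove from $J_t$ one index whose budget is zero, and call the result $J_{t+1}$.
>
> Return the mean $\nu_t$ for which $\sigma_t$ is smallest.

**Lemma A.2.** *If $\theta$ is a $(\rho,k)$-center of $y_1,\dots,y_{12k}$, then the output of Filter is within distance $4\rho$ of $\theta$.*

We prove the lemmas in Sections A.2 and A.3, and first deduce the proposition.

*Construction.* Take $\beta$ from (2) and set

$$
k=12\beta,\qquad\ell=12k=144\beta,\qquad m=\lfloor T/(2\ell)\rfloor\ge T/(576\beta).
$$

Form $\ell$ disjoint buckets, each consisting of $m$ pairs $(X_{2i-1},X_{2i})$. Let $\mu_j$ be the mean of the $2m$ observations in bucket $j$. Let $\Sigma_j$ be the mean of $\widetilde X_i\widetilde X_i^\top$ over its pairs, where $\widetilde X_i=(X_{2i-1}-X_{2i})/\sqrt2$. Define

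$$
\hat\mu=\mathsf{Filter}(\mu_1,\dots,\mu_\ell),\qquad\hat a(w)=\mathsf{Filter}(\Sigma_1w,\dots,\Sigma_\ell w).
$$

*Accuracy.* We have $\mathsf E\widetilde X_i\widetilde X_i^\top=\Sigma$ and

$$
\mathsf E(u^\top\widetilde X_i)^4=\tfrac12\mathsf E\big(u^\top(X-\mu)\big)^4+\tfrac32(u^\top\Sigma u)^2\le2K^4(u^\top\Sigma u)^2 .
$$

Independence and the Cauchy–Schwarz inequality give

$$
\mathsf E\big(u^\top(\Sigma_j-\Sigma)v\big)^2\le\frac1m\mathsf E\big[(u^\top\widetilde X_1)^2(v^\top\widetilde X_1)^2\big]\le\frac{2K^4}m(u^\top\Sigma u)(v^\top\Sigma v).
$$

We apply Lemma A.1 twice.

- For $E_j=\Sigma_j-\Sigma$, take $A=2K^4\Sigma/m$ and $B=\Sigma$. The radius is $\rho_\Sigma=96K^2\|\Sigma\|/\sqrt m$.
- For $E_j=\mu_j-\mu$, take $p=1$, $A=\Sigma/(2m)$ and $B=1$. The radius is $\rho_\mu=48\|\Sigma\|^{1/2}/\sqrt m$.

Both conclusions hold with probability at least $1-2e^{-\beta}\ge1-\delta$. On that event, $\mu$ is a $(\rho_\mu,k)$-center of the $\mu_j$, and for every $w$ the point $\Sigma w$ is a $(\rho_\Sigma\|w\|,k)$-center of the $\Sigma_jw$. Lemma A.2 now gives (3), because $1/\sqrt m\le24\sqrt{\beta/T}$ and $4\cdot96\cdot24<10^4$.

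*Computation.* Only step 2 of Filter needs comment. A leading eigenvector would do, but matrix multiplication is enough. Let $C\neq0$ be a PSD matrix of order $n$ and let $q=\lceil\log_2n\rceil$. The ratio $\operatorname{Tr}(C^{2q+1})/\operatorname{Tr}(C^{2q})$ is a weighted average of the Rayleigh quotients of the nonzero columns of $C^q$. By Hölder's inequality, it is at least $n^{-1/(2q+1)}\|C\|\ge\|C\|/2$. So the best column, normalized, is an admissible choice. With ties broken by index, the estimators are measurable, deterministic and computable in polynomially many operations. ∎

**Remark A.1.** To obtain the operation count in Section 5, compute the input vectors in $O(TN)$ operations and their Gram matrix in $O(N\ell^2)$. In round $t$, let $Y$ have columns $y_j-\nu_t$, $j\in J_t$. Apply the rule above to $Y^\top Y$, which has order at most $\ell$, to get a vector $x$. Then $v_t=Yx/\|Yx\|$ is admissible, since $\|Y^\top Yx\|/\|Yx\|\ge\|Yx\|/\|x\|$. Each round costs $O(N\ell+\ell^3\log\ell)$.

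### A.2 Proof of Lemma A.1

For $u\in\mathbb R^N$ and $v\in\mathbb R^p$, define

$$
\phi(u,v)=\#\big\{j:|u^\top E_jv|>\beta\rho/2\big\},\qquad h(u,v)=\frac{(u^\top Au)(v^\top Bv)}{4\beta\|A\|\|B\|}.
$$

For fixed $(u,v)$, Markov's inequality and the choice of $\rho$ give $\mathsf E\phi\le h/2$. Since $\phi$ is a sum of independent indicators, $\mathsf Ee^{\phi}\le\exp\big((e-1)\mathsf E\phi\big)\le e^h$. Let $\pi$ be the standard Gaussian measure on $\mathbb R^N\times\mathbb R^p$. By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-\beta}$,

$$
\int e^{\phi-h}\,d\pi<e^\beta.\tag{7}
$$

Fix a realization of the matrices for which (7) holds.

By homogeneity, it suffices to consider a unit vector $w$ and a PSD matrix $M$ of trace one. Call $j$ *bad* if $\|M^{1/2}E_jw\|>\rho$. We must show that fewer than $12\beta$ indices are bad. Draw $(u,v)$ from

$$
Q=\mathcal N(0,I+\beta M)\otimes\mathcal N(\sqrt\beta\,w,I),
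$$

and let $f=dQ/d\pi$. Direct computation gives

$$
\int\log f\,dQ=\tfrac12\big(\beta-\log\det(I+\beta M)\big)+\tfrac12\beta\le\beta
$$

and, because $\beta\ge\max\{\mathbf r(A),\mathbf r(B)\}$,

$$
\int h\,dQ=\frac{\big(\operatorname{Tr}A+\beta\operatorname{Tr}(AM)\big)\big(\operatorname{Tr}B+\beta w^\top Bw\big)}{4\beta\|A\|\|B\|}\le\beta .
$$

By Jensen's inequality and (7),

$$
\int(\phi-h-\log f)\,dQ\le\log\int e^{\phi-h}\,d\pi<\beta .
$$

Adding the last three displays yields $\int\phi\,dQ<3\beta$.

It remains to check that each bad $j$ contributes at least $1/4$ to this integral. Write $v=\sqrt\beta\,w+g$ with $g$ standard Gaussian. By the triangle inequality, at least one of the two vectors $M^{1/2}E_j(\sqrt\beta\,w\pm g)$ has norm greater than $\sqrt\beta\,\rho$. Since $g$ is symmetric,

$$
Q\big(\|M^{1/2}E_jv\|>\sqrt\beta\,\rho\big)\ge\tfrac12 .
$$

Given such a $v$, the variable $u^\top E_jv$ is centered Gaussian with variance at least $\beta\|M^{1/2}E_jv\|^2>\beta^2\rho^2$. Its absolute value therefore exceeds $\beta\rho/2$ with probability at least $1-1/\sqrt{2\pi}>1/2$. So each bad index contributes at least $1/4$, and there are fewer than $12\beta$ of them. ∎

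### A.3 Proof of Lemma A.2

After a translation we may assume $\theta=0$. We first show that in every round

$$
\|\nu_t\|\le\rho+\sigma_t/2.\tag{8}
$$

Suppose $\|\nu_t\|>\rho$, since otherwise there is nothing to prove. Put $u=\nu_t/\|\nu_t\|$, $n=|J_t|\ge11k$ and $L=\{j\in J_t:u^\top y_j>\rho\}$. Taking $M=uu^\top$ in Definition A.1 shows that $|L|<k$. The deviations from $\nu_t$ sum to zero over $J_t$, so the Cauchy–Schwarz inequality gives

$$
(n-k)(\|\nu_t\|-\rho)\le\sum_{j\in J_t\setminus L}u^\top(\nu_t-y_j)=\sum_{j\in L}u^\top(y_j-\nu_t)\le\sqrt{kn\|C_t\|}\le\sqrt{2kn}\,\sigma_t .
$$

For $n\ge11k$ we have $\sqrt{2kn}/(n-k)\le\sqrt{22}/10<1/2$. This proves (8).

By (8), it suffices to show that $\sigma_t\le6\rho$ in some round. Suppose instead that $\sigma_t>6\rho$ in every round. Then all $k$ rounds are completed, and $\|\nu_t\|\le2\sigma_t/3$ in each of them. Set

$$
M=\sum_{t=1}^kc_tv_tv_t^\top,\qquad V^2=\sum_{t=1}^kc_t\sigma_t^2 .
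$$

The total amount charged is $\sum_tc_t|J_t|\sigma_t^2\ge11kV^2$, while the total budget is $12k$. Hence $V^2\le12/11$.

Exactly $k$ indices were removed, and fewer than $k$ are exceptional for $M$. Thus some removed index $j$ satisfies

$$
y_j^\top My_j\le\rho^2\operatorname{Tr}(M)=\sum_tc_t\rho^2\le V^2/36 .
$$

This index spent its whole budget. By the triangle inequality,

$$
1\le\Big(\sum_tc_t\big(v_t^\top(y_j-\nu_t)\big)^2\Big)^{1/2}\le(y_j^\top My_j)^{1/2}+\Big(\sum_tc_t\|\nu_t\|^2\Big)^{1/2}\le\frac V6+\frac{2V}3\le\frac56\sqrt{\frac{12}{11}}<1,
$$

a contradiction. ∎

## B Proof of Lemma 3.1

The errors $e_s=w_s-w^*$ lie in $\mathbf 1^\perp$. On this subspace, $G=\Pi_0\Sigma+2\Delta I$ is symmetric with spectrum in $[\alpha,1/\eta]$, where $\alpha=\lambda_{\min}(\Sigma)+2\Delta$. By (1), the update (4) reads

$$
e_{s+1}=e_s-\eta(Ge_s+\xi_s),\qquad\xi_s=\Pi_0\big[\hat a(w_s)-\Sigma w_s-\tau(\hat\mu-\mu)+2\Delta w^*\big].
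$$

Put $b=3\Delta\|w^*\|+\tau\varepsilon\|\Sigma\|^{1/2}$. From (3) and $\alpha\ge2\Delta$,

$$
\|\xi_s\|\le\Delta\|e_s\|+b\le\tfrac12\|Ge_s\|+b,\qquad\text{so}\qquad\|\xi_s\|^2\le\tfrac12\|Ge_s\|^2+2b^2 .
$$

Let $q_s=e_s^\top Ge_s$. Using $\eta\|G\|\le1$ in the first line and $\|Ge_s\|^2\ge\alpha q_s$ in the last,

$$
\begin{aligned}
q_{s+1}&\le q_s-2\eta(Ge_s)^\top(Ge_s+\xi_s)+\eta\|Ge_s+\xi_s\|^2\\
&=q_s-\eta\|Ge_s\|^2+\eta\|\xi_s\|^2\\
&\le(1-\eta\alpha/2)\,q_s+2\eta b^2 .
\end{aligned}
$$

Since $q_0\le\|w^*\|^2/\eta$, iterating gives

$$
q_S\le e^{-\eta\alpha S/2}\,\frac{\|w^*\|^2}\eta+\frac{4b^2}\alpha .
$$

The quantity $1/(\eta\alpha)$ is at most $\kappa$ and at most $1/(\eta\Delta)=2+1/\varepsilon$. Thus (5) implies $e^{-\eta\alpha S/2}\le(\eta\Delta)^2$, and the first term is at most $\eta\Delta^2\|w^*\|^2\le b^2/\alpha$. By (1),

$$
F_\tau(w_S)-F_\tau(w^*)\le\frac{q_S}2\le\frac{5b^2}{2\alpha}.
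$$

Finally, $\alpha=\|\Sigma\|(\kappa^{-1}+2\varepsilon)$, and the Cauchy–Schwarz inequality gives $b^2\le10\varepsilon^2\|\Sigma\|\big(\tau^2+\|\Sigma\|\|w^*\|^2\big)$. This proves (6). ∎

### B.1 Proof of Theorem 3.1

If $T\ge288\beta$, then (3) holds with probability at least $1-\delta$ by Proposition 2.1. Apply Lemma 3.1 with $\tau=1/\gamma$ and multiply by $\gamma$:

$$
M_\gamma(w^*)-M_\gamma(\hat w_\delta)\le25\,\kappa\,\varepsilon^2\big(\gamma^{-1}+\gamma\|\Sigma\|\|w^*\|^2\big).
$$

If $T<288\beta$, then $\hat w_\delta=w_0$, and by (1) the gap is at most $\frac\gamma2\|\Sigma\|\|w^*\|^2$. Since $\varepsilon>1$ in this case, the same inequality holds. The theorem follows from (2) and $\beta\le2\big(\mathbf r(\Sigma)+\log(2/\delta)\big)$. ∎
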